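# Complete-markets rationalization of constrained consumption-portfolio strategies and the risk aversion threshold of two

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when an agent who faces missing markets, or a convex constraint on some assets, behaves like an unconstrained agent with other preferences. Information is Brownian, and the price of risk of the restricted assets is fixed. The two agents must choose the same consumption-to-wealth ratio and the same allocation to the unrestricted assets, for all bounded dynamics of the short rate and the remaining price of risk. For homothetic Duffie–Epstein utility with constant coefficients, and any nontrivial constraint of this kind, such a surrogate exists if and only if relative risk aversion is at most two. Above two, finitely many budgets rule out every transitive, nonsatiated preference. The same threshold applies in incomplete markets to every smooth expected utility of terminal wealth whose relative risk aversion is bounded away from zero. For source-dependent aggregators that are separable, with a strongly concave risk term of quadratic growth, the criterion is convexity of a single function. Its necessity is proved under a non-myopia condition, or when the surrogate must also share the agent's ranking of budgets.

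## 1. Introduction

We consider an agent who trades freely in the money market and one group of risky assets, and whose allocation to a second group is confined to a convex set. Incomplete markets correspond to the set $\{0\}$. An observer records the agent's consumption-to-wealth ratio and allocation to the first group, as the short rate and that group's price of risk range over all bounded processes in a Brownian filtration. The price of risk of the second group stays fixed. Could the record have been produced by an unconstrained agent with some other preferences? We call such an agent a *surrogate*. If there is one, the observer cannot tell the constraint from an attitude toward risk. If there is none, unconstrained behavior can be rejected without specifying a utility function.

The question comes from Proposition 42 of Schroder and Skiadas (2003), henceforth SS. They show that a homothetic Duffie and Epstein (1992) agent with relative risk aversion $\gamma<2$, trading in incomplete markets, is matched by a complete-markets agent whose risk aversion is $\gamma$ toward marketed risk and $1/(2-\gamma)$ toward non-marketed risk. Their argument matches the coefficients of two quadratic backward stochastic differential equations (BSDEs), and it stops at $\gamma=2$. It does not say whether a surrogate for larger $\gamma$ might be found among non-quadratic, non-homothetic or non-recursive preferences.

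We show that none can be found, and that the threshold is not tied to missing markets or to homotheticity. There are three main results.

- For homothetic Duffie–Epstein utility with constant coefficients, and any closed convex constraint on the second group that excludes some allocation, a surrogate exists if and only if $\gamma\le2$ (Theorem 16). For $\gamma<2$ the constraint turns into an explicit quadratic penalty in the aggregator.
- For smooth expected utility of terminal wealth in incomplete markets, with relative risk aversion bounded away from zero, a surrogate exists if and only if relative risk aversion is at most two at every wealth level (Theorem 4).
- For generalized recursive utility (Lazrak and Quenez, 2003) with a separable proportional aggregator satisfying Condition 5, a surrogate that also shares the agent's ranking of budgets exists if and only if an explicit function is convex. Under a non-myopia condition, convexity is necessary for any surrogate (Theorem 10).

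In incomplete markets, the last criterion fails under any amount of first-order aversion to non-marketed risk, such as that of Chen and Epstein (2002).

The closest earlier result known to us is the proposition of SS. It allows random coefficients and additional constraints on the marketed assets, which we do not consider, but it is limited to sufficiency for smooth block-diagonal quadratic aggregators. The fictitious completions of He and Pearson (1991), Karatzas et al. (1991) and Cvitanić and Karatzas (1992) keep preferences fixed and adjust prices to each problem. Here prices are fixed, and one preference must serve for all problems. Source-dependent risk aversion is axiomatized by Skiadas (2015).

The number two is familiar from the theory of price instability (Waugh, 1944; Hanoch, 1977; Turnovsky et al., 1980): $u(x/p)$ is convex in the price $p$ exactly when relative risk aversion is at most two. Our sufficiency results combine this fact with the classical recovery of direct from indirect utility (Diewert, 1974). They also use the invariance of deflated wealth processes under a change of numéraire, on which Mostovyi (2020) builds a local sensitivity analysis.

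Necessity is harder, because the surrogate's trades in the second group are unobserved, and so is its consumption plan. Unobserved goods can remove all revealed preference restrictions (Varian, 1988), and a myopic agent does have a surrogate however averse she is to non-marketed risk. Our arguments use changes of market whose cost to the surrogate can be bounded from the observed strategy alone. In the recursive case they produce a finite cycle of the kind studied by Afriat (1967).

Section 2 defines markets and surrogates. Section 3 treats expected utility, Section 4 homothetic recursive utility, and Section 5 its main special cases. The longer proofs are in the appendix.

## 2. Markets and surrogates

This section describes the family of markets and the sense in which one agent stands in for another.

### 2.1. Stochastic setting

Information is the augmented filtration $\{\mathscr F_t:t\in[0,T]\}$ of a standard Brownian motion $B=(B_M,B_N)$ valued in $\mathbb R^d=\mathbb R^M\times\mathbb R^N$. Each block has dimension at least one. All processes are progressively measurable, and $K$ denotes a constant that may change from line to line.

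We write $\mathscr L_2$ for the processes $b$ with $\int_0^T\|b_t\|^2dt<\infty$ a.s., and $\xi(b)$ for the stochastic exponential of $\int b'dB$. The set $\mathscr B$ consists of those $b$ for which $\int b'dB$ is a BMO martingale. For $b\in\mathscr B$, the process $\xi(b)$ is a martingale (Kazamaki, 1994, Theorem 2.3). For nonnegative processes we let

$$(x|y)=E\Big[\int_0^Tx_ty_t\,dt+x_Ty_T\Big].$$

### 2.2. Markets and strategies

We fix a vector $\theta\in\mathbb R^N$ and a nonempty closed convex set $C\subseteq\mathbb R^N$. A *market* consists of a bounded short rate $r$ and a bounded price of risk of the form $\eta=(\eta_M,\theta)$. Both $r$ and $\eta_M$ may depend on all of $B$. Positions are measured by their risk exposures, so that excess returns are $\eta\,dt+dB$. We identify a market with its state price density $\pi$, where

$$d\pi_t/\pi_t=-r_t\,dt-\eta_t'\,dB_t,\qquad\pi_0=1.\tag{1}$$

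A *budget* $(\pi,w)$ is a market together with an initial wealth $w>0$.

A *consumption plan* is a nonnegative process $c$ with integrable paths, where $c_T$ is a terminal lump sum. A *strategy* $(\psi,\rho)$ consists of wealth proportions $\psi\in\mathscr L_2$ and a consumption-to-wealth ratio $\rho\ge0$ with integrable paths. Its wealth process solves

$$dW_t/W_t=(r_t-\rho_t+\psi_t'\eta_t)\,dt+\psi_t'\,dB_t,\qquad W_0=w.\tag{2}$$

It *finances* the plan $c_t=\rho_tW_t$ for $t<T$, with $c_T=W_T$. It is *feasible* if $\psi_N$ is valued in $C$.

For any strategy, $\pi W+\int\pi c\,dt$ is a nonnegative local martingale, so $(\pi|c)\le w$. Moreover,

$$\pi_tW_t=w\,e^{-\int_0^t\rho_sds}\,\xi_t(\psi_M-\eta_M,0)\,L_t,\qquad L=\xi(0,\psi_N-\theta).\tag{3}$$

If the whole path of $B_M$ is revealed at time zero, $B_N$ remains a Brownian motion and $L$ a positive local martingale. Therefore, whatever $\psi_N$ is,

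$$E[L_t\mid B_M(s),\,s\le T]\le1.\tag{4}$$

### 2.3. Surrogates

In each model below, the agent has a unique optimal feasible strategy $(\psi,\rho)$ at every budget. Her indirect utility $V(\pi,w)$ is strictly increasing in $w$, and we extend it to $w=0$ and $w=\infty$ by taking limits.

**Definition 1.** A *surrogate* consists of a transitive relation $\succeq$ on consumption plans and, for each budget, a process $\bar\psi_N\in\mathscr L_2$. The plan $\bar c(\pi,w)$ financed by $((\psi_M,\bar\psi_N),\rho)$ must satisfy, for every plan $c$,

$$(\pi|c)\le w\ \Rightarrow\ \bar c(\pi,w)\succeq c,\qquad\quad(\pi|c)<w\ \Rightarrow\ \text{not }c\succeq\bar c(\pi,w).\tag{5}$$

The surrogate is *faithful* if, in addition, $\bar c(\pi,w)\succeq\bar c(\tilde\pi,\tilde w)$ holds exactly when $V(\pi,w)\ge V(\tilde\pi,\tilde w)$.

The two implications in (5) express complete-markets optimality and nonsatiation. No completeness, continuity, convexity or dynamic consistency is required. As in SS, the surrogate's wealth generally differs from the agent's, because $\bar\psi_N$ differs from $\psi_N$.

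A utility function $\bar U$ defines a faithful surrogate whenever, for all budgets and plans,

$$\bar U(c)\le V(\pi,(\pi|c))\qquad\text{and}\qquad\bar U(\bar c(\pi,w))=V(\pi,w).\tag{6}$$

**Remark 2.** If $C=\{0\}$, the existence of a surrogate does not depend on $\theta$, which can be replaced by any bounded process $\tilde\theta$ fixed in advance. Multiplying plans by $\xi(0,-\theta)/\xi(0,-\tilde\theta)$ carries one family of budget sets onto the other. By (3), it changes only $\bar\psi_N$.

## 3. Expected utility of terminal wealth

We begin with the classical incomplete-markets problem, without homotheticity. The following condition applies in this section only.

**Condition 3.** $C=\{0\}$, there is no consumption before $T$, and the agent maximizes $Eu(W_T)$. The function $u$ is twice continuously differentiable on $(0,\infty)$, with $u'>0$, and $\gamma(x)=-xu''(x)/u'(x)$ is bounded below by a positive constant.

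Then $u$ satisfies the Inada conditions and has asymptotic elasticity below one. Since $r$ and $\eta$ are bounded, $V$ is finite and Theorems 3.1 and 3.2 of Kramkov and Schachermayer (1999) apply. They show that $V(\pi,\cdot)$ is strictly increasing and concave, and that the optimal wealth $W$ is unique. They also provide $y>0$ and a positive process $Y$, with $Y_0=1$ and $yY_T=u'(W_T)$, such that $YW$ is a martingale and $Y\tilde W$ is a supermartingale for every feasible wealth process $\tilde W$.

By martingale representation, $Y=(YW)/W$ is an Ito process, say $dY/Y=-\hat r\,dt-\nu'dB$. The supermartingale property gives $r-\hat r+k'(\eta_M-\nu_M)\le0$ for all $k\in\mathbb R^M$, so $\nu_M=\eta_M$. The process $\nu_N$ is the agent's marginal price of non-marketed risk.

**Theorem 4.** *Suppose Condition 3 holds.*

(a) (*Sufficiency*) *If $\gamma(x)\le2$ for all $x$, then the nondecreasing concave utility*

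$$\bar U(c)=\inf_\pi V(\pi,(\pi|c))\tag{7}$$

*defines a faithful surrogate, with $\bar\psi_N=\theta-\nu_N$.*

(b) (*Necessity*) *If $\gamma(x)>2$ for some $x$, there is no surrogate.*

**Proof.** Part (b) is proved in the appendix. For (a), the inequality in (6) holds by construction.

Fix a budget $(\pi,w)$. Since $YW=w\,\xi(\psi_M-\eta_M,-\nu_N)$, Eq. (3) shows that $(\psi_M,\theta-\nu_N)$ finances $\bar c=Y_TW_T/\pi_T$. Given any market $\tilde\pi$, let

$$\tilde w=(\tilde\pi|\bar c)=E[Y_TW_T\,\tilde\pi_T/\pi_T].$$

It suffices to show that $V(\tilde\pi,\tilde w)\ge V(\pi,w)$. This is clear if $\tilde w=\infty$, since $V(\tilde\pi,\infty)=\sup u$.

Otherwise, let $\tilde W=(\tilde w/w)W\pi/\tilde\pi$. By (3), this is the wealth process of the feasible strategy $\psi-\eta+\tilde\eta$ at the budget $(\tilde\pi,\tilde w)$. The assumption $\gamma\le2$ makes $p\mapsto u(1/p)$ convex, and therefore

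$$u(\tilde W_T)\ge u(W_T)+yY_TW_T\,(1-W_T/\tilde W_T).$$

The last term has mean zero, by the definition of $\tilde w$. □

## 4. Homothetic recursive utility

We now admit intermediate consumption, source-dependent risk aversion and a general constraint set. We first solve the agent's problem and then characterize the existence of surrogates.

### 4.1. Utility specification

Following SS (Section 4), the utility process of a plan $c$ solves

$$dU_t/U_t=-\big(g(c_t/U_t)+H(\sigma_t)\big)\,dt+\sigma_t'\,dB_t,\qquad U_T=c_T.\tag{8}$$

**Condition 5 (Standing assumption for Sections 4 and 5).** Strategies have $\rho>0$. The function $g:(0,\infty)\to\mathbb R$ is strictly concave and differentiable, and $g'$ maps onto $(0,\infty)$. The function $H:\mathbb R^d\to\mathbb R$ satisfies $|H(\sigma)|\le K(1+\|\sigma\|^2)$, and $H(\sigma)+\epsilon\|\sigma\|^2$ is concave for some $\epsilon>0$.

This covers every quasi-quadratic aggregator of SS that does not depend on time or state. We write

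$$I=(g')^{-1},\qquad g^*(a)=\max_{y>0}\,(g(y)-ay),\qquad H^*(b)=\sup_\sigma\,(H(\sigma)+b'\sigma).$$

The function $g^*$ is convex, with derivative $-I$.

To define utility on all plans, we use the variational form of (8), in the manner of Geoffard (1996) and El Karoui et al. (1997):

$$U_0(c)=\inf_{a,b}\,(\mathscr Ea|c),\qquad d\mathscr E_t/\mathscr E_t=\big(g^*(a_t)+H^*(b_t)\big)\,dt-b_t'\,dB_t,\quad\mathscr E_0=1.\tag{9}$$

Here $b\in\mathscr B$, and $a$ is a positive process with $a_T=1$ such that $\log a$ has bounded paths. The formula makes sense for any concave $H$, possibly taking the value $-\infty$, whose conjugate is finite and of quadratic growth. We allow this generality for surrogates. The next lemma reconciles (8) and (9).

**Lemma 6.** *Suppose $U>0$ solves (8) with $\sigma\in\mathscr B$. Then $U_0(c)$ is at least the initial value of $U$. Equality holds if $H$ satisfies Condition 5 and $\log(c/U)$ has bounded paths.*

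### 4.2. The optimal strategy

Risk attitudes and the constraint enter the agent's problem through the function

$$h(x)=\max\{H(\sigma)+x'\sigma:\ \sigma_N\in x_N-\theta+C\},\qquad x\in\mathbb R^d.\tag{10}$$

Without a constraint, $h=H^*$ is convex. With one, the feasible set in (10) moves with $x$, and convexity can fail.

**Lemma 7.** *The maximizer $\hat\sigma(x)$ in (10) is unique, continuous and of linear growth. The function $h(\cdot,x_N)$ is convex, with gradient $\hat\sigma_M$, and*

$$|h(x)-h(\tilde x)|\le K(1+\|x\|+\|\tilde x\|)\,\|x-\tilde x\|.$$

*If $h$ is convex, it has a Lipschitz gradient.*

The BSDE of SS for the marginal utility of wealth $\lambda=e^\ell$ now reads

$$d\ell_t=-\Big(r_t+\tfrac12\|\eta_t\|^2+g^*(e^{\ell_t})+h(\eta_t+z_t)-\tfrac12\|\eta_t+z_t\|^2\Big)dt+z_t'\,dB_t,\qquad\ell_T=0.\tag{11}$$

The next result verifies their solution in our setting, using BMO arguments of the kind in Hu et al. (2005).

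**Proposition 8.** *In every market, (11) has a unique solution with $\ell$ bounded, and $z\in\mathscr B$. The indirect utility is $V(\pi,w)=\lambda_0w$, and the unique optimal strategy is*

$$\rho=\lambda I(\lambda),\qquad\psi=\hat\sigma(\eta+z)-z.\tag{12}$$

We will also use the following consequence of (2) and (11). For any strategy, with $x=\eta+z$ and $\sigma=z+\psi$,

$$d(\lambda W)/(\lambda W)=\big(x'\sigma-h(x)-g^*(\lambda)-\rho\big)\,dt+\sigma'dB.\tag{13}$$

### 4.3. Existence of surrogates

Behavior can rule out a surrogate only if it responds to investment opportunities. We use the following form of this requirement.

**Condition 9 (Non-myopia).** At least one of the following holds:

1. The map $\eta_M\mapsto\hat\sigma_M(\eta_M,\theta)-\eta_M$ is not constant on $\mathbb R^M$.
2. The function $\lambda I(\lambda)$, or equivalently $yg'(y)$, is unbounded on $(0,\infty)$.

If $C=\{0\}$, then $h(\cdot,\theta)$ is the conjugate of $H(\cdot,0)$. In that case the first alternative fails only if $H(\sigma_M,0)+\frac12\|\sigma_M\|^2$ is affine, which means unit risk aversion toward marketed risk. The second holds for every constant elasticity of intertemporal substitution other than one.

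**Theorem 10.** *Suppose Condition 5 holds.*

(a) (*Sufficiency*) *If $h$ is convex, let $\bar H(\sigma)=\inf_x(h(x)-x'\sigma)$. The recursive utility with aggregator $g+\bar H$ defines a faithful surrogate, whose trading strategy is $\bar\psi=\nabla h(\eta+z)-z$.*

(b) (*Necessity*) *If $h$ is not convex, there is no faithful surrogate. If Condition 9 also holds, there is no surrogate at all, and (5) is already contradictory on a finite set of budgets.*

**Proof of (a).** By conjugate duality, $\bar H^*=h$. Let $\bar U$ be defined by (9), with $\bar H$ in place of $H$. The choice $(a,b)=(\lambda,\eta+z)$ gives $\mathscr E\lambda=\lambda_0\pi$, by Ito's lemma. Hence $\bar U(c)\le\lambda_0(\pi|c)$ for every plan.

Let $x=\eta+z$ and $\bar\sigma=\nabla h(x)$. By Lemma 7, $\bar\sigma\in\mathscr B$ and $\bar\psi_M=\psi_M$. Let $(\bar\psi,\rho)$ have wealth $\bar W$ and finance $\bar c$. We have

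$$\bar H(\bar\sigma)=h(x)-x'\bar\sigma,\qquad g(\rho/\lambda)=g^*(\lambda)+\rho.$$

By (13), $\lambda\bar W$ therefore solves (8) for $\bar c$ and $\bar H$. Lemma 6 gives $\bar U(\bar c)\ge\lambda_0w$, and (6) follows. □

Part (b) is proved in Section 4.4. Its second claim needs some non-myopia assumption, as the next example shows.

**Example 11 (Myopic agents).** Let $C=\{0\}$, $g(y)=\alpha+\beta\log y$, and

$$H(\sigma)=-q_M'\sigma_M-\tfrac12\|\sigma_M\|^2+H_N(\sigma_N).$$

Then $\rho=\beta$ and $\psi_M=\eta_M-q_M$ in every market, whatever $H_N$ is. The surrogate that part (a) provides for $H_N=-\frac12\|\sigma_N\|^2$ therefore serves for every $H_N$. This agent combines the two special specifications of SS (Section 4.4).

We leave open whether other agents with nonconvex $h$ who violate Condition 9 have a surrogate. By part (b), it could not be a faithful one.

Although Definition 1 leaves $\bar\psi_N$ free, faithfulness determines it.

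**Proposition 12.** *If $h$ is convex, all faithful surrogates choose the same plan at each budget.*

### 4.4. A revealed preference cycle

Let $t_0=T/4$, $t_1=T/2$ and $\eta^0=(0,\theta)$, and define

$$\Phi(\lambda,x)=g^*(\lambda)+h(x),\qquad r^0=-\Phi(1,\eta^0).$$

With coefficients $(r^0,\eta^0)$, the solution of (11) is $\ell=0$. The next lemma gives three continuations of the market that are equally good for the agent, although the third is more expensive than the average of the first two.

**Lemma 13.** *Suppose $h$ is not convex, and let $\eta=\eta^0$ on $[t_0,T]$. There exist $\zeta>0$ and bounded short rates $r^1,r^2,r^3$ on $[t_0,T]$ with the following properties. The solutions of (11) satisfy $\ell^i_{t_0}=0$, and $\ell^3$ is deterministic on $[t_0,t_1]$. The discount factors $D^i_t=\exp(-\int_{t_0}^tr^i_sds)$ satisfy*

$$D^3_t=e^{\zeta(t\wedge t_1-t_0)}\,(D^1_t+D^2_t)/2.\tag{14}$$

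A surrogate saves money by switching from the third continuation to one of the others. We let it make this switch when much of its budget is at stake, and switch back when very little is.

**Proof of Theorem 10(b).** *Step 1: the markets.* An *opening* $e=(\lambda^e,\eta^e)$ consists of a constant vector $\eta^e=(\eta^e_M,\theta)$ and a continuously differentiable function $\lambda^e:[0,t_0]\to(0,\infty)$ equal to one at both ends. Fix an event $A$ determined by $B_M$ up to time $t_0$, and define the market $\pi^{e,i}$ as follows.

- Before $t_0$, let $\eta=\eta^e$ and $r=-\dot\lambda^e/\lambda^e-\Phi(\lambda^e,\eta^e)$.
- From $t_0$ on, let $\eta=\eta^0$, with $r=r^i$ on $A$ and $r=r^0$ off $A$.

The solution of (11) is $\log\lambda^e$ before $t_0$ and $1_A\ell^i$ afterwards. Thus $\lambda_0=1$ in all these markets. Before $t_0$ the observed strategy is deterministic:

$$\rho=\rho^e:=\lambda^eI(\lambda^e),\qquad\psi_M-\eta_M=v^e:=\hat\sigma_M(\eta^e)-\eta^e_M.$$

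The share of the agent's budget at stake on $A$ is

$$S_e=\exp\Big(-\int_0^{t_0}\rho^e_t\,dt\Big)\,E\big[1_A\,\xi_{t_0}(v^e,0)\big].$$

*Step 2: changing the continuation.* Suppose there is a surrogate, and write $\bar c^{e,i}=\bar c(\pi^{e,i},w)$. Apply (3), (4) and the supermartingale property of $\pi\bar W+\int\pi\bar c\,dt$. They show that the part of $(\pi^{e,i}|\bar c^{e,i})$ spent on $A$ after $t_0$ is at most $wS_e$, and that the rest is at most $w(1-S_e)$. If $K_0$ bounds $D^3/D^1$ and $D^3/D^2$, it follows that

$$(\pi^{e,3}|\bar c^{e,i})\le w(1+K_0S_e),\qquad i=1,2.\tag{15}$$

For $i=3$, the ratio $\rho$ on $A\times[t_0,t_1]$ is a function of time alone. Let $\chi=\exp(-\int_{t_0}^{t_1}\rho\,dt)$ for this function. Spending on $A$ is then at most $wS_e(1-\chi)$ during $[t_0,t_1]$, and at most $wS_e\chi$ afterwards. By (14),

$$\tfrac12(\pi^{e,1}|\bar c^{e,3})+\tfrac12(\pi^{e,2}|\bar c^{e,3})\le w(1-\varepsilon S_e),\qquad\varepsilon=\chi\big(1-e^{-\zeta(t_1-t_0)}\big).\tag{16}$$

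The positive constants $K_0$ and $\varepsilon$ do not depend on $e$, $A$, $w$ or the surrogate.

Take $A=\Omega$. By (16) and (5), the relation $\bar c^{e,3}\succeq\bar c^{e,i}$ fails for $i=1$ or $i=2$. The agent is indifferent among the three budgets, so the surrogate is not faithful. This proves the first claim.

*Step 3: changing the opening.* For two openings $e$ and $f$, let

$$\beta^{e,f}=\Phi(\lambda^f,\eta^f)-\Phi(\lambda^e,\eta^e)+I(\lambda^e)(\lambda^f-\lambda^e)-\hat\sigma_M(\eta^e)'(\eta^f_M-\eta^e_M).$$

This is the excess of the convex function $(\lambda,\eta_M)\mapsto\Phi(\lambda,(\eta_M,\theta))$ over its tangent at $e$, so $\beta^{e,f}\ge0$.

Let $\bar W$ be the surrogate's wealth at the budget $(\pi^{e,i},w)$. Let $k=\lambda^e/\lambda^f$ before $t_0$ and $k=1$ afterwards. By Ito's lemma, the process

$$k\,\pi^{f,i}\bar W+\int\pi^{f,i}\bar c^{e,i}dt$$

has drift $\beta^{e,f}k\,\pi^{f,i}\bar W$ before $t_0$, and zero drift afterwards. The unobserved position $\bar\psi_N$ drops out because both markets have the same $\theta$. Discounting at the rate $\beta^{e,f}$ up to $t_0$ gives a nonnegative local martingale, and hence

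$$(\pi^{f,i}|\bar c^{e,i})\le w\exp\Big(\int_0^{t_0}\beta^{e,f}_t\,dt\Big).\tag{17}$$

Divide the segment from $e$ to $f$ into $n$ equal steps $e=e_0,\dots,e_n=f$. Each $e_j$ is an opening. With $\nabla\Phi=(-I,\hat\sigma_M)$, convexity gives

$$\beta^{e_j,e_{j+1}}\le\tfrac1n\big(\nabla\Phi(e_{j+1})-\nabla\Phi(e_j)\big)'(f-e).$$

These bounds telescope. The product of the $n$ cost factors in (17) is therefore at most $\exp(K/n)$, with $K$ depending only on $e$ and $f$.

*Step 4: the cycle.* Condition 9 lets us choose $e$, $f$ and $A$ so that $\varepsilon S_e>K_0S_f$.

Under its first alternative, take $\lambda^e=\lambda^f=1$ and $v^e\ne v^f$. Let $A$ be the event that the nondegenerate lognormal variable $\xi_{t_0}(v^e,0)/\xi_{t_0}(v^f,0)$ exceeds $K_0/\varepsilon$. Under the second alternative, take $A=\Omega$ and any $e$. Hold $\lambda^f$ on $[t_0/3,2t_0/3]$ at a level where $\lambda I(\lambda)$ is sufficiently large.

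Start at the budget $(\pi^{e,3},1)$. By (16), the plan chosen there costs at most $1-\varepsilon S_e$ in $\pi^{e,i}$, for some $i\in\{1,2\}$. Follow the route

$$\pi^{e,3}\to\pi^{e,i}\to\cdots\to\pi^{f,i}\to\pi^{f,3}\to\cdots\to\pi^{e,3},$$

where each dotted stretch has $n$ steps. At each move, multiply wealth by the corresponding factor in (15), (16) or (17).

Each chosen plan is affordable at the next budget. By (5) and transitivity, $\bar c(\pi^{e,3},w^*)\succeq\bar c(\pi^{e,3},1)$, where the final wealth satisfies

$$w^*\le\exp(-\varepsilon S_e+K_0S_f+2K/n).$$

For large $n$ we have $w^*<1$, which contradicts (5). The budgets on the two possible routes form a finite set that does not depend on the surrogate. □

## 5. Quasi-quadratic and Duffie–Epstein utility

This section translates convexity of $h$ into bounds on risk aversion.

### 5.1. Incomplete markets

**Proposition 14.** *The following are equivalent:*

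1. *For each $\sigma_M$, the function $\sigma_N\mapsto H(\sigma_M,\sigma_N)+\|\sigma_N\|^2$ is convex.*
2. *The function $h$ is convex for every constraint set $C$.*
3. *The function $h$ is convex for $C=\{0\}$.*

**Proof.** Writing $\sigma_N=x_N-\theta+v$, we see that $h(x)$ is the supremum, over $\sigma_M$ and $v\in C$, of

$$H(\sigma_M,\sigma_N)+\|\sigma_N\|^2+(\theta-v)'\sigma_N+x_M'\sigma_M.$$

Under 1, each of these functions is convex in $x$. This gives 2, and hence 3. If $C=\{0\}$, conjugate duality in $\sigma_M$ gives

$$H(\sigma)+\|\sigma_N\|^2+\theta'\sigma_N=\inf_{x_M}\big(h(x_M,\sigma_N+\theta)-x_M'\sigma_M\big).$$

Partial minimization preserves convexity, so 3 implies 1. □

**Corollary 15.** *Suppose $C=\{0\}$ and*

$$H(\sigma)=-q'\sigma-\sum_i\kappa_i|\sigma_i|-\tfrac12\sigma'Q\sigma,$$

*where $\kappa\ge0$ and $Q$ is symmetric positive definite.*

(a) *A faithful surrogate exists if and only if $\kappa_N=0$ and $2I-Q_{NN}$ is positive semidefinite, where $I$ here denotes the identity matrix.*

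(b) *The same condition is necessary for any surrogate, except possibly when $\kappa_M=0$, $Q_{MM}=I$ and $yg'(y)$ is bounded.*

(c) *If $Q_{MN}=0$ and $g$ is of power or logarithmic form, a surrogate exists if and only if the condition in (a) holds or the agent is as in Example 11.*

**Proof.** The condition in (a) is statement 1 of Proposition 14. The exception in (b) is the failure of Condition 9, and under the assumptions of (c) it reduces to Example 11. Apply Theorem 10. □

The criterion in (a) does not involve the cross terms $Q_{MN}$, the attitude toward marketed risk, or $g$. If $\kappa=0$, $Q_{MN}=0$ and $2I-Q_{NN}$ is positive definite, then $g+\bar H$ is the aggregator in Eq. (41) of SS.

### 5.2. Convex constraints under Duffie–Epstein utility

**Theorem 16.** *Suppose $H(\sigma)=-\frac\gamma2\|\sigma\|^2$ with $\gamma>0$, and $C\ne\mathbb R^N$. Then a surrogate exists if and only if $\gamma\le2$. For $\gamma<2$, a faithful surrogate has the aggregator $g+\bar H$, where*

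$$\bar H(\sigma)=-\frac\gamma2\|\sigma\|^2-\frac{\operatorname{dist}^2\big(\theta+(1-\gamma)\sigma_N,\,C\big)}{2(2-\gamma)}.\tag{18}$$

*For $\gamma=2$, the same holds with the fraction read as zero if the distance vanishes, and as $+\infty$ otherwise. For $\gamma>2$, finitely many budgets rule out every surrogate.*

**Proof.** If $\gamma\le2$, then $h$ is convex by Proposition 14, and Theorem 10(a) applies. When $C$ is a single point, completing the square shows that (18) has conjugate $h$. For general $C$, both (18) and $h$ are suprema of their single-point versions over the points of $C$, so (18) again has conjugate $h$. Being concave and upper semicontinuous, it equals $\bar H$.

Now let $\gamma>2$. Completing the square in (10) gives

$$h(x)=\frac{\|x\|^2}{2\gamma}-\frac\gamma2\operatorname{dist}^2\big(\theta+(\gamma^{-1}-1)x_N,\,C\big).$$

Since $C\ne\mathbb R^N$, there are $v\in C$ and a unit vector $n$ with $\operatorname{dist}(v+tn,C)=t$ for $t\ge0$. On the corresponding ray of values of $x_N$, the second derivative of $h$ in the direction $n$ is

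$$\gamma^{-1}-\gamma(\gamma^{-1}-1)^2=2-\gamma<0.$$

Condition 9 holds because $\hat\sigma_M(x)=x_M/\gamma$. Theorem 10(b) completes the proof. □

**Example 17 (Short sales).** Suppose there is one restricted asset and $C=[0,\infty)$. For $\gamma<2$, the ban on short sales can be replaced by subtracting

$$\frac{\big[((\gamma-1)\sigma_N-\theta)^+\big]^2}{2(2-\gamma)}$$

from the aggregator. For $\gamma>2$, no change of preferences replaces it.

## Appendix A. Proofs

### A.1. Proof of Theorem 4(b)

Suppose that $\gamma(a)>2$ and that a surrogate exists. Let $k=au'(a)$, and fix

$$0<\kappa<k(\gamma(a)-2),\qquad\bar p>1+k/\kappa.$$

Choose $\alpha\in(0,1)$ so small that, for each $y\in[a,a\bar p]$, some $y_0>0$ solves

$$(1-\alpha)u(y_0)+\alpha u(y)=u(a).\tag{A.1}$$

*Step 1: the markets.* Let $A$ be an event of probability $\alpha$ determined by $B_M(T/3)$. Let $F_1,\dots,F_n$ be a partition into equally likely events determined by $B_N(2T/3)-B_N(T/3)$. We select one cell $F$ in Step 2.

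For $s>0$ and $p\in[1,\bar p]$, the market $\pi^{s,p}$ has $\eta_M=0$, and $r=0$ before $2T/3$. Afterwards $r$ is constant in time. It is chosen so that $D=\exp(-\int_0^Tr\,dt)$ equals $1$ off $A$, equals $s$ on $A\setminus F$, and equals $sp$ on $A\cap F$.

Let $v(s,p,\varepsilon,w)$ be the maximum of

$$(1-\alpha)u(x_0)+\alpha(1-\varepsilon)u(x/s)+\alpha\varepsilon\,u(x/(sp))$$

subject to $(1-\alpha)x_0+\alpha x=w$. The maximizer is unique, interior and continuous in the parameters. By the envelope theorem, $v$ is continuously differentiable, with

$$v_w=u'(x_0),\qquad v_s=-v_w\,\alpha x/s,\qquad v_\varepsilon=\alpha\big(u(x/(sp))-u(x/s)\big).\tag{A.2}$$

We claim that the agent's optimum is $DW_T=X:=x1_A+x_01_{A^c}$, where $(x_0,x)$ is the maximizer for $\varepsilon=1/n$. This payoff is attainable by martingale representation with respect to $B_M$. Let $\Lambda=u'(X/D)/D$. The first-order condition for $(x_0,x)$ gives $E[\Lambda\mid\mathscr F_{T/3}]=u'(x_0)$, so the martingale generated by $\Lambda$ is an integral with respect to $B_N$ alone. Every feasible discounted terminal wealth $\tilde X=w\,\xi_T(\tilde\psi_M,0)$ therefore satisfies

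$$E[\Lambda\tilde X]\le u'(x_0)w=E[\Lambda X].$$

Concavity of $u$ proves the claim. By (3), the surrogate's plan then satisfies $\pi_T\bar c=XL_T$.

*Step 2: the surrogate's expenditure function.* Let $c^0=\bar c(\pi^{1,1},a)$, for which $X=a$. By (4), its factor $L$ satisfies $E[1_AL_T]\le\alpha$. Choose the cell $F$ so that $E[1_{A\cap F}L_T]\le\alpha/n$, and define

$$e_n(s,p)=\inf\{(\pi^{s,p}|c):c\succeq c^0\}.$$

This function is concave and nondecreasing in each variable separately. By (5), $e_n(1,1)=a$. Since price ratios are bounded, $e_n$ is positive and finite. The function $e(s)=e_n(s,1)$ does not depend on $n$, and $e(s)\le e_n(s,p)\le p\,e(s)$. Pricing $c^0$ gives

$$0\le e_n(1,p)-a\le\alpha a(p-1)/n.\tag{A.3}$$

*Step 3: an invariant.* If $w>e_n(s,p)$, then $\bar c(\pi^{s,p},w)\succeq c^0$, by (5) and transitivity. By (4), this plan costs at most $w+\alpha x(\tilde s-s)/s$ in the market $\pi^{\tilde s,p}$.

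Letting $w\downarrow e_n(s,p)$ shows that $\alpha x/s$, evaluated at wealth $e_n(s,p)$, is a supergradient of $e_n(\cdot,p)$ at $s$. It is continuous in $s$, so it is the derivative. By (A.2), the quantity

$$\phi_n(p)=v\big(s,p,1/n,e_n(s,p)\big)$$

therefore does not depend on $s$. In particular, $\phi_n(1)=u(a)$.

*Step 4: small cells.* Given $y\in[a,a\bar p]$, take $y_0$ from (A.1) and let $s=u'(y)/u'(y_0)$. The choice $y=a$ gives $s=1$. If $\varepsilon=0$ or $p=1$, the pair $(x_0,x)=(y_0,sy)$ satisfies the first-order condition and has value $u(a)$. By Step 3, it is the maximizer at wealth $e(s)$. Thus

$$\phi_n(p)-u(a)=v\big(s,p,1/n,e_n(s,p)\big)-v\big(s,p,0,e(s)\big).$$

Taking $s=1$ and using (A.3), we find that the left side is $O(1/n)$. Since $v_w$ is bounded away from zero on compact sets, $e_n(s,p)-e(s)=O(1/n)$ for every such $s$. A first-order expansion using (A.2) now gives

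$$\frac n\alpha\big(\phi_n(p)-u(a)\big)+u(y)-u(y/p)=\frac{n\,u'(y_0)}\alpha\big(e_n(s,p)-e(s)\big)+o(1).\tag{A.4}$$

For $y=a$, the main term on the right is nondecreasing in $p$, and lies in $[0,k(p-1)]$ by (A.3). By Helly's theorem, $(n/\alpha)(\phi_n-u(a))$ converges pointwise along a subsequence to a function $f$, which does not depend on $y$. Passing to the limit in (A.4), we conclude that

$$f_y(p)=f(p)+u(y)-u(y/p)$$

is concave and nondecreasing on $[1,\bar p]$, for every $y\in[a,a\bar p]$. Moreover, $0\le f_a(p)\le k(p-1)$. Hence $f$ has a finite right derivative $f'$ on $[1,\bar p)$, and $f'(1)\le0$.

*Step 5: the contradiction.* Fix $p_0\in[1,\bar p)$ and take $y=ap_0$. For $p$ near $p_0$,

$$\frac{\partial^2}{\partial p^2}\,u(y/p)=\frac{(y/p)\,u'(y/p)\,\big(2-\gamma(y/p)\big)}{p^2}\le-\frac\kappa{p^2}.$$

Since $f_y$ is concave, $f(p)-\kappa\log p$ is concave near $p_0$. As $p_0$ is arbitrary, it is concave on $[1,\bar p)$, and so

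$$f'(p_0)-\kappa/p_0\le f'(1)-\kappa\le-\kappa.$$

On the other hand, monotonicity of $f_y$ at $p_0$ gives $f'(p_0)\ge-k/p_0$. Therefore $\kappa(p_0-1)\le k$ for all $p_0<\bar p$, contrary to the choice of $\bar p$. □

### A.2. Proof of Lemma 6

Given $(a,b)$, let $\delta=ac/U$ and

$$k=\big[g^*(a)+\delta-g(c/U)\big]+\big[H^*(b)-b'\sigma-H(\sigma)\big]\ge0.$$

Ito's lemma gives $\mathscr E_tU_t=U_0\,e^{\int_0^t(k-\delta)ds}\,\xi_t(\sigma-b)$. Since $\sigma-b\in\mathscr B$, the variable $\xi_T(\sigma-b)$ is the density of a probability $\hat P$, and

$$(\mathscr Ea|c)=U_0\,\hat E\Big[\int_0^T\delta_t\,e^{\int_0^t(k-\delta)ds}dt+e^{\int_0^T(k-\delta)ds}\Big].$$

The bracket equals one if $k=0$, and is at least one in general.

Under the additional assumptions, we obtain $k=0$ by taking $a=g'(c/U)$ before $T$ and letting $-b$ be a measurable selection of $\partial H(\sigma)$. Supergradients of a concave function of quadratic growth have linear growth, so $b\in\mathscr B$. □

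### A.3. Proof of Lemma 7

Strong concavity gives a unique maximizer and the bound $H(\sigma)\le K-\frac\epsilon2\|\sigma\|^2$. Evaluating (10) at $\sigma=(0,x_N-\theta+v)$, for a fixed $v\in C$, gives $h(x)\ge-K(1+\|x\|^2)$. Hence $\hat\sigma$ has linear growth and $h$ has quadratic growth.

After translation by $(0,x_N-\theta)$, the feasible set does not depend on $x$. Continuity of $\hat\sigma$ then follows from its uniqueness and local boundedness.

The function

$$H(\sigma)+x'\sigma-\frac{\|x\|^2}{4\epsilon}=\big(H(\sigma)+\epsilon\|\sigma\|^2\big)-\epsilon\Big\|\sigma-\frac x{2\epsilon}\Big\|^2$$

is jointly concave, and the constraint in (10) defines a convex set of pairs $(x,\sigma)$. Therefore $h(x)-\|x\|^2/(4\epsilon)$ is concave. Together with quadratic growth, this gives the stated estimate.

A function that is both convex and semiconcave in this sense has a Lipschitz gradient. This applies to $h$ when $h$ is convex. It always applies to $h(\cdot,x_N)$, which is a maximum of affine functions and has subgradient $\hat\sigma_M$. □

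### A.4. Proof of Proposition 8

*The BSDE.* We use the following result (Kobylanski, 2000; Zhang, 2017, Chapter 7). Suppose a driver is bounded at the origin, is Lipschitz in $\ell$, and satisfies in $z$ the estimate of Lemma 7. Then every bounded terminal value admits a solution with $\ell$ bounded, and every such solution has $z\in\mathscr B$. This applies to (11) once $\ell$ is truncated inside $g^*(e^\ell)$.

Consider two bounded solutions $\ell$ and $\tilde\ell$ up to a stopping time $\tau$, with the same $\eta$ and with short rates $r$ and $\tilde r$. Since $g^*$ is decreasing, the difference of their drivers can be written as

$$r-\tilde r-\alpha(\ell-\tilde\ell)+b'(z-\tilde z),$$

with $\alpha\ge0$ bounded and $b\in\mathscr B$. Under the probability $\hat P$ with density $\xi_T(b)$,

$$\ell_t-\tilde\ell_t=\hat E_t\Big[e^{-\int_t^\tau\alpha}(\ell_\tau-\tilde\ell_\tau)+\int_t^\tau e^{-\int_t^s\alpha}(r_s-\tilde r_s)\,ds\Big].\tag{A.5}$$

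This proves uniqueness. Comparison with $\tilde\ell=0$, which corresponds to $\tilde r=-g^*(1)-h(\eta)$, bounds $\ell$ independently of the truncation level. The truncation can therefore be removed. The same argument applies to any bounded terminal value at a stopping time.

*Optimality.* The strategy (12) is feasible. By (13), its process $\lambda W$ solves (8), with $\sigma=\hat\sigma(\eta+z)\in\mathscr B$. By Lemma 6, its utility is at least $\lambda_0w$.

Now take any feasible strategy, and write $x=\eta+z$, $\sigma=z+\psi$ and $y=\rho/\lambda$. Then $\sigma$ satisfies the constraint in (10). For any $(a,b)$, Eq. (13) shows that $\mathscr E\lambda W+\int\mathscr Eac\,dt$ has drift $\mathscr E\lambda W\Gamma$, where

$$\Gamma=g^*(a)+ay+H^*(b)-b'\sigma+x'\sigma-h(x)-g^*(\lambda)-\lambda y.$$

We use two choices of $(a,b)$.

The first is $a=\lambda$, with $-b$ a supergradient of $H$ at $\hat\sigma(x)$ that satisfies the first-order condition of (10). We select the one of least norm, which is measurable and of linear growth in $x$. This gives $\Gamma=(x-b)'(\sigma-\hat\sigma(x))\le0$.

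The second is $a=g'(y)$, with $-b\in\partial H(\sigma)$. This gives

$$\Gamma=\big[g(y)-\lambda y-g^*(\lambda)\big]+\big[H(\sigma)+x'\sigma-h(x)\big]\le0,$$

with equality only where (12) holds.

Use the second choice on $\{|\log y|+\|\sigma\|\le n,\ t<T\}$ and the first elsewhere. The resulting pair is admissible in (9). Since a nonnegative local martingale is a supermartingale,

$$U_0(c)\le(\mathscr Ea|c)\le\lambda_0w+E\int_0^T\mathscr E\lambda W\Gamma\,dt\le\lambda_0w.$$

If the strategy differs from (12) on a set of positive measure, the last inequality is strict for large $n$. □

### A.5. Proof of Proposition 12

Fix a budget $(\pi,w)$ and a bounded process $k$. Let $\pi^\varepsilon$ be the market with short rate $r+\varepsilon k$ and the same $\eta$.

We first show that $\ell^\varepsilon_0$ is differentiable at $\varepsilon=0$. By (A.5), $|\ell^\varepsilon-\ell|\le K|\varepsilon|$. Ito's lemma applied to $(\ell^\varepsilon-\ell)^2$ then gives

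$$E\int_0^T\|z^\varepsilon-z\|^2dt\le K|\varepsilon|\Big(1+E\int_0^T\|z^\varepsilon-z\|^2dt\Big),$$

so $z^\varepsilon\to z$ in $L^2$.

In (A.5), take $\alpha$ and $b$ to be averages of the relevant derivatives of the driver along the segment joining the two solutions. As $\varepsilon\to0$, the process $\alpha$ converges uniformly, and $b$ converges in $L^2$ to an element of $\mathscr B$, because $\nabla h$ is Lipschitz. The densities $\xi_T(b)$ converge in probability, and hence in $L^1$, since they and their limit have mean one. By (A.5), $(\ell^\varepsilon_0-\ell_0)/\varepsilon$ has a limit.

Let a faithful surrogate choose $\bar c$ at $(\pi,w)$, with wealth $\bar W$. The agent is indifferent between $(\pi,w)$ and $(\pi^\varepsilon,w\lambda_0/\lambda^\varepsilon_0)$. Faithfulness and (5) give

$$(\pi^\varepsilon|\bar c)\ge w\lambda_0/\lambda_0^\varepsilon,$$

with equality at $\varepsilon=0$. In particular, $\pi\bar W+\int\pi\bar c\,dt$ is a martingale. Equating derivatives at zero and using Fubini's theorem, we obtain

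$$E\int_0^Tk_t\pi_t\bar W_t\,dt=w\,\frac{d\ell_0^\varepsilon}{d\varepsilon}\Big|_{\varepsilon=0}.$$

The right side does not depend on the surrogate. Since $k$ is arbitrary, $\bar W$ is determined, and so is $\bar c$. □

### A.6. Proof of Lemma 13

Any bounded Ito process $\ell$ with bounded coefficients and $\ell_T=0$ solves (11) for some bounded short rate, which can be read off from its drift. If $D$ is the discount factor of a short rate and $X=D/\lambda$, the dynamics in (11) are equivalent to

$$dX/X=\Phi(\lambda,\eta^0+z)\,dt-z'(dB+\eta^0dt).\tag{A.6}$$

*The first two rates.* Since $h$ is continuous and not convex, there are vectors $z^1$ and $z^2$ with

$$\Delta_0=h\big(\eta^0+\tfrac12(z^1+z^2)\big)-\tfrac12h(\eta^0+z^1)-\tfrac12h(\eta^0+z^2)>0.$$

For a stopping time $\tau\in(t_1,3T/4]$ and a number $\delta\in(0,T/4]$, both specified below, define $\ell^i$ for $i=1,2$ as follows. It is zero on $[t_0,t_1]$, and equals $z^{i\prime}(B_t-B_{t_1})$ on $[t_1,\tau]$. It returns linearly to zero on $[\tau,\tau+\delta]$, and then stays there. Let $z^i_t$, $r^i$, $D^i$ and $X^i$ be the associated processes.

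Let $\bar r$ be the short rate of $\bar D=(D^1+D^2)/2$. With the weights $\omega^i=X^i/(X^1+X^2)$, put

$$\bar\lambda=\sum_i\omega^i\lambda^i,\qquad\bar z_t=\sum_i\omega^i_tz^i_t,\qquad\Delta_t=\Phi(\bar\lambda_t,\eta^0+\bar z_t)-\sum_i\omega^i_t\,\Phi(\lambda^i_t,\eta^0+z^i_t).$$

Then $\bar D/\bar\lambda=(X^1+X^2)/2$. Adding the two equations (A.6) shows that $\bar\ell=\log\bar\lambda$ solves (11) with the short rate $\bar r-\Delta$.

From $t_1$ until it is stopped, $\Delta$ is continuous, and it starts at $\Delta_0$. Let $\tau$ be the first time after $t_1$ at which $\Delta\le\Delta_0/2$ or $\|B_t-B_{t_1}\|\ge1$, capped at $3T/4$. Then $\tau>t_1$, the rates $r^1$, $r^2$ and $\bar r$ are bounded, and nothing before $\tau$ depends on $\delta$. Between $\tau$ and $\tau+\delta$ we have $|\Delta|\le K$, with $K$ independent of $\delta$. Afterwards $\Delta=0$.

*The averaged market.* Let $\ell^\circ$ solve (11) with the rate $\bar r$. By (A.5), $\ell^\circ_\tau\ge\bar\ell_\tau-K\delta$.

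Let $\hat\ell$ solve the same equation on $[t_1,\tau]$, with terminal value $\bar\ell_\tau$. It does not depend on $\delta$. Since $\Delta\ge\Delta_0/2$ on $[t_1,\tau)$, two further applications of (A.5) give

$$\hat\ell_{t_1}>\bar\ell_{t_1}=0,\qquad\ell^\circ_{t_1}\ge\hat\ell_{t_1}-K\delta.$$

Both values are deterministic, because all the data depend only on the increments of $B$ after $t_1$. Fix $\delta$ so small that $\ell^\circ_{t_1}>0$.

*The third rate.* For $\zeta\ge0$, let $r^3=\bar r-\zeta1_{[t_0,t_1)}$, so that (14) holds. The solution $\ell^3$ equals $\ell^\circ$ from $t_1$ on. On $[t_0,t_1]$, where $\bar r=r^0$, it is deterministic and solves

$$\dot\ell=\zeta+g^*(1)-g^*(e^\ell),\qquad\ell_{t_1}=\ell^\circ_{t_1}.$$

By (A.5), $\ell^3_{t_0}$ is continuous in $\zeta$, and it is positive at $\zeta=0$. Since $\dot\ell\ge\zeta$ wherever $\ell\ge0$, it is negative for large $\zeta$. Some $\zeta>0$ therefore gives $\ell^3_{t_0}=0$. □

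## References

Afriat, S., 1967. The construction of utility functions from expenditure data. Internat. Econom. Rev. 8, 67–77.

Chen, Z., Epstein, L., 2002. Ambiguity, risk, and asset returns in continuous time. Econometrica 70, 1403–1443.

Cvitanić, J., Karatzas, I., 1992. Convex duality in constrained portfolio optimization. Ann. Appl. Probab. 2, 767–818.

Diewert, W.E., 1974. Applications of duality theory. In: Intriligator, M., Kendrick, D. (Eds.), Frontiers of Quantitative Economics, Vol. II. North-Holland, Amsterdam.

Duffie, D., Epstein, L., 1992. Stochastic differential utility. Econometrica 60, 353–394.

El Karoui, N., Peng, S., Quenez, M.-C., 1997. Backward stochastic differential equations in finance. Math. Finance 7, 1–71.

Geoffard, P.-Y., 1996. Discounting and optimizing: capital accumulation problems as variational minmax problems. J. Econom. Theory 69, 53–70.

Hanoch, G., 1977. Risk aversion and consumer preferences. Econometrica 45, 413–426.

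He, H., Pearson, N., 1991. Consumption and portfolio policies with incomplete markets and short-sale constraints: the infinite dimensional case. J. Econom. Theory 54, 259–304.

Hu, Y., Imkeller, P., Müller, M., 2005. Utility maximization in incomplete markets. Ann. Appl. Probab. 15, 1691–1712.

Karatzas, I., Lehoczky, J., Shreve, S., Xu, G., 1991. Martingale and duality methods for utility maximization in an incomplete market. SIAM J. Control Optim. 29, 702–730.

Kazamaki, N., 1994. Continuous Exponential Martingales and BMO. Lecture Notes in Mathematics, Vol. 1579. Springer, Berlin.

Kobylanski, M., 2000. Backward stochastic differential equations and partial differential equations with quadratic growth. Ann. Probab. 28, 558–602.

Kramkov, D., Schachermayer, W., 1999. The asymptotic elasticity of utility functions and optimal investment in incomplete markets. Ann. Appl. Probab. 9, 904–950.

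Lazrak, A., Quenez, M.-C., 2003. A generalized stochastic differential utility. Math. Oper. Res. 28, 154–180.

Mostovyi, O., 2020. Asymptotic analysis of the expected utility maximization problem with respect to perturbations of the numéraire. arXiv:1805.11427.

Schroder, M., Skiadas, C., 2003. Optimal lifetime consumption-portfolio strategies under trading constraints and generalized recursive preferences. Stochastic Process. Appl. 108, 155–202.

Skiadas, C., 2015. Dynamic choice with constant source-dependent relative risk aversion. Econom. Theory 60, 393–422.

Turnovsky, S., Shalit, H., Schmitz, A., 1980. Consumer's surplus, price instability, and consumer welfare. Econometrica 48, 135–152.

Varian, H., 1988. Revealed preference with a subset of goods. J. Econom. Theory 46, 179–185.

Waugh, F., 1944. Does the consumer benefit from price instability? Quart. J. Econom. 58, 602–614.

Zhang, J., 2017. Backward Stochastic Differential Equations: From Linear to Fully Nonlinear Theory. Springer, New York.
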